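\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\supp}{supp}

\title{Reading Independence and Equivalence\\ from a Chain Event Graph in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Chain Event Graph (CEG) can be exponentially smaller than its staged tree, and it is meant to be interrogated much as a Bayesian Network is. Yet no polynomial-time method has been available for deciding which conditional independences a coloured CEG implies, or whether two CEGs represent the same model. We solve both problems, and also model inclusion, in deterministic time polynomial in the size of the graph. The results cover every CEG whose variables occur in a fixed order and whose stages each concern one variable. Structural zeros and structural missing values are allowed, and two graphs under comparison may use different orders. We also determine what happens without these hypotheses. If the order depends on the context, conditional independence is coNP-complete. If stages recur along a path, it is equivalent to polynomial identity testing for algebraic branching programs, while statistical equivalence remains decidable in deterministic polynomial time.
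\end{abstract}

\section{Introduction}

In many applications, what can happen next depends on what has happened so far. A patient who screens negative never takes the follow-up test, and two groups of patients may behave alike at one step of a process and differently at the next. Chain Event Graphs (CEGs) were introduced by \citet{smith2008} to model such processes. One starts from an event tree and gives the same colour to vertices with the same transition probabilities, which produces a \emph{staged tree}. One then merges the vertices whose futures are identical. \citet{shenvi2020} describe a backward algorithm for this merging and show that it loses no information. The saving can be exponential: a CEG with $O(n)$ edges may stand for a tree with $2^n$ leaves.

This saving is useful only if the model can be interrogated without unfolding the graph again. For a Bayesian Network (BN) the two basic structural questions have long been settled. Whether the network implies a conditional independence is decided by d-separation in linear time \citep{geiger1990}. Whether two networks represent the same model is decided by comparing skeletons and v-structures \citep{verma1990}.

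For CEGs the answers have been partial. \citet{smith2008} give sufficient conditions for independence, and \citet{thwaites2015} prove a separation theorem for uncoloured CEGs. \citet{shenvi2020} name d-separation as a principal reason for passing from the tree to the graph. Statistical equivalence has been characterised by \citet{gorgen2018}, for trees in which no path meets a stage twice, through sequences of operations on the tree. To our knowledge, neither question was known to be decidable in time polynomial in the size of a coloured CEG. There are two obstacles. The graph has exponentially many paths, and a statement such as $X \indep Y \mid Z_1,\dots,Z_k$ involves exponentially many contexts, in each of which it may hold for a different reason.

This paper makes three contributions. First, we decide conditional independence in deterministic polynomial time for all \emph{standard} CEGs, a class which contains the usual stratified CEGs and also allows structural zeros and structural missing values. One backward recursion evaluates a sound and complete separation criterion in a given context, and a second handles all contexts at once. Secondly, we decide model inclusion and statistical equivalence in deterministic polynomial time, even when the two graphs order their variables differently. The equivalence test also covers stages that recur along a path, as they do when a dynamic process is followed for finitely many steps. Lastly, we classify the complexity of conditional independence when either of the conditions defining a standard CEG is dropped.

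Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:algorithms} gives the algorithms, states the theorems and sets out what we borrow from earlier work. Section~\ref{sec:example} works through an example, and Section~\ref{sec:discussion} discusses what remains open. All proofs are in Appendix~\ref{sec:proofs}.

\section{Notation and Preliminaries}\label{sec:notation}

\begin{definition}[Chain Event Graph]
A CEG $\calC$ is a finite directed acyclic multigraph with a root $w_0$ and a sink $w_\infty$, in which every vertex lies on a root-to-sink path. These paths are called \emph{routes}. The vertices other than the sink are called \emph{positions}. They are partitioned into \emph{stages}, which we also call colours. Each stage $u$ has a non-empty set of labels $L_u$, and each position in $u$ has exactly one outgoing edge for each $l\in L_u$.
\end{definition}

We do not require that positions with identical futures have been merged, since merging them does not change the model. Write $V$ for the vertex set, $\mathbb{U}$ for the collection of stages, $|\calC|$ for the number of edges and $m$ for the length of the longest route. A parameter $\theta$ assigns a strictly positive probability vector $(\theta_{u,l})_{l\in L_u}$ to each stage. The probability $P_\theta(\lambda)$ of a route $\lambda$ is the product of the parameters along it, and the \emph{model} is $\calM(\calC)=\{P_\theta\}$. An \emph{event} is a set of routes. We say that $\calC$ \emph{implies} a statement if the statement holds under $P_\theta$ for every $\theta$.

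Variables are specified by a second partition of the positions, into sets $W_1,\dots,W_n$ none of which is met twice by a route. The variable $X_i$ is the label by which the route leaves $W_i$. If the route avoids $W_i$ we put $X_i=*$, a structural missing value. Distinct routes have distinct vectors $(X_1,\dots,X_n)$. We call these vectors the \emph{atoms} of $\calC$, and we use them to compare the models of two CEGs on the same variables. For $A\subseteq\{1,\dots,n\}$ write $X_A=(X_i)_{i\in A}$. \emph{Evidence} is an event of the form
\[
E=\{X_i\in D_i \text{ for } i=1,\dots,n\},
\]
where each $D_i$ is a set of values which may include $*$.

\begin{definition}
A CEG is
\begin{itemize}\itemsep0em
\item \emph{ordered} if every route meets the sets $W_i$ in increasing order of $i$, possibly skipping some;
\item \emph{standard} if it is ordered and each stage lies within one $W_i$;
\item \emph{aligned} if its stages can be linearly ordered so that they strictly increase along every route;
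\item \emph{square-free} if no route meets a stage twice.
\end{itemize}
\end{definition}

Standard CEGs are aligned, and aligned CEGs are square-free. The stratified CEGs of \citet{silander2013} are standard, and so every finite discrete BN has a standard CEG. Uncoloured CEGs, in which each position is its own stage, are aligned whatever their topology.

\begin{example}\label{ex:screen}
Let $X_1\in\{0,1\}$ record infection, with stage $a$, and let $X_2\in\{0,1\}$ record frailty, with a single stage $b$. A screening result $X_3\in\{+,-\}$ has stage $s_0$ or $s_1$ according to the value of $X_1$. A negative result ends the process. A positive result leads to a fitness test $X_4\in\{+,-\}$, which has stage $t_0$ or $t_1$ according to the value of $X_2$. The CEG is standard and non-stratified. Its positions are $w_0$, then $v_{x_1}$, then $w_{x_1x_2}$, and finally $w'_{x_2}$.
\end{example}

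Let $\calC$ be square-free and put $\Omega=\prod_{u\in\mathbb{U}}L_u$. A point $\omega\in\Omega$ determines a route: leave each position of stage $u$ by the label $\omega_u$. If the $\omega_u$ are drawn independently from the vectors $\theta_u$, this route has law $P_\theta$, because no coordinate is used twice. We therefore identify each event with its preimage in $\Omega$.

For $H\subseteq\Omega$, let $\supp H$ be the set of stages on whose coordinates the indicator of $H$ depends. Call $H$ \emph{prime} if $\emptyset\ne H\ne\Omega$ and $H$ is not the intersection of two proper subsets of $\Omega$ with disjoint supports. By Lemma~\ref{lem:factor}, every non-empty $H$ is the intersection of a unique set $\calF(H)$ of primes with pairwise disjoint supports. In particular $\calF(\Omega)=\emptyset$.

\begin{definition}[Ancestral stages]\label{def:an}
Let $E$ be a non-empty event and let $X$ be any function of the route. For each value $x$ taken by $X$ on $E$, put $E_x=E\cap\{X=x\}$. A prime \emph{varies with $X$} if it belongs to some but not all of the sets $\calF(E_x)$. The set $\An(X\mid E)$ of \emph{ancestral stages} is the union of the supports of the primes that vary with $X$.
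\end{definition}

\subsection{Why not just Bayesian Networks?}

A staged tree can be summarised by a directed acyclic graph, to which ordinary d-separation applies \citep{varando2021}. This is sound, but it cannot be complete. In Example~\ref{ex:screen} we have $X_1\indep X_2$, and Section~\ref{sec:example} shows that also $X_1\indep X_2\mid X_4$. If a directed acyclic graph displayed both statements, then by weak transitivity \citep{pearl1988} it would also separate $X_4$ from $X_1$ or from $X_2$. The model implies neither of these independences. A complete method must therefore use the colours themselves.

\section{Recursive Algorithms to Interrogate a CEG}\label{sec:algorithms}

\subsection{Independence in One Context}

The separation criterion is that two variables have no ancestral stage in common. It is an instance of a theorem of \citet{garrabrant2021}, put into a form that we can compute. A short proof is in Appendix~\ref{pf:1}.

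\begin{theorem}[Separation]\label{thm:sep}
Let $\calC$ be square-free, let $E$ be a non-empty event, and let $X,Y$ be functions of the route. Then $\calC$ implies $X\indep Y\mid E$ if and only if
\[
\An(X\mid E)\cap\An(Y\mid E)=\emptyset .
\]
Otherwise the independence fails for almost every $\theta$. Moreover, $\An((X,Y)\mid E)=\An(X\mid E)\cup\An(Y\mid E)$.
\end{theorem}

We now compute $\calF(E)$ for evidence $E$ in a backward pass over $\calC$. Where the construction of a CEG identifies two futures only if they are identical, this pass extracts the factors that they share. It builds a coloured directed graph $\calG$ whose nodes represent primes. It attaches to each vertex $w$ either a set $\Phi(w)$ of nodes or the symbol $\bot$, which stands for the empty event. Successive passes add to the same graph $\calG$.

\medskip
\noindent\textbf{Step 1: Initialisation.} Delete each edge that leaves some $W_i$ with a label outside $D_i$. Let $I=\{i: *\notin D_i\}$. Put $\delta(w)=1$ if $w\in W_i$ for some $i\in I$, and $\delta(w)=0$ otherwise. Set $d(w_\infty)=0$ and
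\[
d(w)=\delta(w)+\max\{d(w') : \text{an undeleted edge leads from } w \text{ to } w'\},
\]
with $\max\emptyset=-\infty$. If $d(w_0)<|I|$, report that $E$ is empty. Otherwise also delete each edge from $w$ to $w'$ with $d(w)>\delta(w)+d(w')$, and set $\Phi(w_\infty)=\emptyset$.

\medskip
\noindent\textbf{Step 2: Recursion.} Take a position $w$, of stage $u$, whose children have been processed.
\begin{enumerate}\itemsep0em
\item For $l\in L_u$, put $\Phi_l=\bot$ if the edge labelled $l$ was deleted. Otherwise put $\Phi_l=\Phi(w_l)$, where $w_l$ is the child along that edge.
\item If all the $\Phi_l$ are equal, let $\Phi(w)$ be their common value and move to the next position.
\item Otherwise let $K$ be the intersection of those $\Phi_l$ that differ from $\bot$. Form the tuple
\[
p=\bigl(u;\,(\Phi_l\setminus K)_{l\in L_u}\bigr),
\quad\text{which represents}\quad
[p]=\bigcup_{l:\,\Phi_l\ne\bot}\Bigl(\{\omega_u=l\}\cap\bigcap_{q\in\Phi_l\setminus K}[q]\Bigr).
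\]
Here $\bot\setminus K=\bot$.
\item If some node of $\calG$ already represents $[p]$, replace $p$ by that node. Otherwise add $p$ to $\calG$ with colour $u$, and with an edge to each node listed in its tuple. Set $\Phi(w)=K\cup\{p\}$.
\end{enumerate}

To find $\An(X_i\mid E)$, run the pass on $E\cap\{X_i=x\}$ for each value $x$, and ignore the empty events. Remove from the resulting sets $\Phi(w_0)$ the nodes common to all of them. The ancestral stages are the colours of the remaining nodes and of their descendants in $\calG$. The next theorem, proved in Appendix~\ref{pf:2}, justifies this procedure.

\begin{theorem}[One context]\label{thm:one}
Let $\calC$ be square-free and let $E$ be non-empty evidence. Then $\Phi(w_0)$ represents $\calF(E)$, and $\supp[p]$ is the set of colours of $p$ and its descendants. If $\calC$ is aligned, the test in item 4 reduces to looking up the tuple $p$, and a pass takes time $O(m|\calC|)$ up to logarithmic factors. Hence it can be decided in deterministic polynomial time whether an aligned CEG implies $X_A\indep X_B\mid E$.
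\end{theorem}

\subsection{Independence in All Contexts}

The statement $X_A\indep X_B\mid X_S$ asks for independence given every value of $X_S$, and there may be too many values to try in turn. Our second recursion carries a basis of a vector space backwards through the graph.

Let $\calC$ be standard, let $A,B,S$ be disjoint, and let $E$ be evidence given by sets $D_i$. For a label $x$, let $M_i(x)$ be the $V\times V$ matrix whose $(w,w')$ entry is $\theta_{u,x}$ if $w\in W_i$ has stage $u$ and its edge labelled $x$ leads to $w'$. All other entries are zero. Let $M_i(*)$ be the diagonal matrix with entry $1$ at each vertex outside $W_i$ and $0$ elsewhere. For a set of indices $R$ and for $x\in D_i$, define
\begin{align*}
M_i^R(x)&=\begin{cases}M_i(x),& i\in R,\\ \sum_{y\in D_i}M_i(y),& i\notin R,\end{cases}\\
T_i(x)&=\bigl(M_i^{A\cup B\cup S}(x)\otimes M_i^{S}(x)\bigr)\oplus\bigl(M_i^{A\cup S}(x)\otimes M_i^{B\cup S}(x)\bigr).
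\end{align*}
In each stage, replace one parameter by one minus the sum of the others, and call the others \emph{free}. Expand $T_i(x)=\sum_\mu \mu\,T_{i,x,\mu}$, where $\mu$ runs over the monomials of degree at most two in the free parameters of the stages in $W_i$. Each $T_{i,x,\mu}$ is an integer matrix. Let $e_0$ and $e_\infty$ be the unit vectors at the root and the sink.

\medskip
\noindent\textbf{Step 1: Initialisation.} Put $z_\infty=(e_\infty\otimes e_\infty)\oplus(e_\infty\otimes e_\infty)$ and $\calZ_{n+1}=\{z_\infty\}$.

\smallskip
\noindent\textbf{Step 2: Recursion.} For $i=n,\dots,1$, let $\calZ_i$ be a maximal linearly independent subset of the vectors $T_{i,x,\mu}z$, taken over all $x\in D_i$, all $\mu$ and all $z\in\calZ_{i+1}$.

\smallskip
\noindent\textbf{Step 3: Decision.} Accept if $z_0=(e_0\otimes e_0)\oplus(-e_0\otimes e_0)$ is orthogonal to every vector in $\calZ_1$.

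\medskip
Our main result on conditional independence is the following, with proof in Appendix~\ref{pf:3}.

\begin{theorem}[All contexts]\label{thm:all}
A standard CEG $\calC$ implies $X_A\indep X_B\mid X_S,E$ if and only if this algorithm accepts. The algorithm is deterministic and runs in time polynomial in $|\calC|$. When it rejects, it also yields a value $x_S$ such that $X_A\indep X_B\mid X_S=x_S,E$ fails for almost every $\theta$.
\end{theorem}

\subsection{Comparing Two CEGs}

The first recursion can also compare models, and it can construct a CEG in a new order without passing through a tree. Given a list of distinct variables of $\calC$, form the event tree of their attainable values in the listed order, treating $*$ as an ordinary value. Put two vertices at the same depth in the same stage when $\calC$ implies that they have the same transition probabilities. We call the fully merged CEG of this staged tree the \emph{induced CEG} of the list. The following is proved in Appendix~\ref{pf:4}.

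\begin{theorem}[Inclusion and reordering]\label{thm:inc}
Let $\calC$ be aligned.
\begin{enumerate}\itemsep0em
\item[(a)] For any CEG $\calC'$ with the same variables and atoms, it can be decided in deterministic polynomial time whether $\calM(\calC)\subseteq\calM(\calC')$. If $\calC$ is standard, equality of the sets of atoms can also be checked in this time.
\item[(b)] The induced CEG of any list of variables can be constructed in deterministic time polynomial in $|\calC|$ and the size of the output.
\end{enumerate}
\end{theorem}

Two applications of part (a) decide whether two standard CEGs are statistically equivalent. A different argument, given in Appendix~\ref{pf:5}, removes every restriction on the colouring.

\begin{theorem}[Statistical equivalence]\label{thm:eq}
Let $\calC$ and $\calC'$ be CEGs on the same variables, with $\calC$ ordered. Neither need be square-free, and $\calC'$ may meet its variables in an order that varies between routes. It can be decided in deterministic polynomial time whether $\calM(\calC)=\calM(\calC')$.
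\end{theorem}

\subsection{The Limits of Efficient Interrogation}

Two classical problems describe what happens outside these classes. A \emph{free binary decision diagram} is a Boolean branching program that reads each variable at most once on every path. \textsc{Free-Equivalence} asks whether two such diagrams compute the same function. An \emph{algebraic branching program} is a directed acyclic graph whose edges are labelled by indeterminates or by $\pm1$. It computes the sum, over its source-to-sink paths, of the products of their labels. \textsc{ABP-Identity} asks whether this polynomial is zero. Both problems are solved in randomised polynomial time by evaluating a polynomial at a random point; for the first this is due to \citet{blum1980}. We know of no deterministic polynomial-time algorithm for either. Below, two problems are called equivalent if each can be solved in polynomial time with an oracle for the other. The proof is in Appendix~\ref{pf:6}.

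\begin{theorem}[Limits]\label{thm:lim}\leavevmode
\begin{enumerate}\itemsep0em
\item[(a)] Deciding whether a CEG implies $X_A\indep X_B\mid X_S$ is coNP-complete. It remains so when all variables are binary, there are no structural zeros or missing values, each stage lies within one $W_i$, and the routes use only two orders of the variables.
\item[(b)] For square-free CEGs, deciding whether $X_A\indep X_B\mid E$ is implied is equivalent to \textsc{Free-Equivalence}.
\item[(c)] For ordered CEGs with unrestricted stages, deciding whether $X_A\indep X_B\mid X_S$ is implied is equivalent to \textsc{ABP-Identity}. The same holds for the special case $S=\emptyset$.
\item[(d)] For standard CEGs, deciding whether $X_A\indep X_B\mid X_S=x_S$ is implied for \emph{some} attainable value $x_S$ is NP-complete.
\end{enumerate}
\end{theorem}

\subsection{Related Work}

The closest results on CEGs are those of \citet{thwaites2015} and \citet{gorgen2018}, described in the Introduction. The separation criterion based on ancestral CEGs, announced in \citet{shenvi2020}, is to our knowledge the one developed by \citet{wilkerson2020}. We do not use it, and we know of no polynomial time bound for it. Equivalence has also been studied through computer algebra \citep{gorgenetal2018} and, for the subclass of CStrees, through context graphs \citep{duarte2021}. For BNs annotated with context-specific independences, \citet{corander2019} show that deciding implied independences is coNP-hard. Such networks can be exponentially smaller than their CEGs, so this does not conflict with our results.

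Our tools come from other fields. \citet{garrabrant2021} and \citet{garrabrant2024} characterise conditional independence under all product measures on a finite product space. Theorem~\ref{thm:sep} is their theorem applied to $\Omega$, and $\An(X\mid E)$ coincides with what they call the history of $X$. The idea of proving it by factoring polynomials is also Garrabrant's. Step 2 of our first recursion is a many-valued form of the conjunctive decomposition of decision diagrams of \citet{lai2014}. The second recursion uses the basis propagation of \citet{tzeng1992} and \citet{raz2005}.

Comparing diagrams through one representative path per vertex, and obtaining hardness from two incompatible orders, both go back to \citet{fortune1978}. See \citet{berkholz2026} for recent work on restructuring Boolean diagrams. The invariant used for Theorem~\ref{thm:eq} is in essence the Horn representation of a model with rational maximum likelihood estimator \citep{huh2014,duartems2021}. What we claim as new are the algorithmic results for CEGs in Theorems~\ref{thm:one} to~\ref{thm:eq} and the classification in Theorem~\ref{thm:lim}.

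\section{A Worked Example}\label{sec:example}

Table~\ref{tab:pass} shows the first recursion on Example~\ref{ex:screen} with $E=\{X_4=+\}$. Step 1 deletes all the edges labelled $-$. Labels are listed in the order $(+,-)$ or $(0,1)$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Position} & \textbf{Stage} & \textbf{Node formed} & $\Phi$\\
\midrule
$w'_0$ & $t_0$ & $p_1=(t_0;\emptyset,\bot)$ & $\{p_1\}$\\
$w'_1$ & $t_1$ & $p_2=(t_1;\emptyset,\bot)$ & $\{p_2\}$\\
$w_{00}$ & $s_0$ & $p_3=(s_0;\emptyset,\bot)$ & $\{p_1,p_3\}$\\
$w_{01}$ & $s_0$ & $p_3$ again & $\{p_2,p_3\}$\\
$w_{10}$ & $s_1$ & $p_4=(s_1;\emptyset,\bot)$ & $\{p_1,p_4\}$\\
$w_{11}$ & $s_1$ & $p_4$ again & $\{p_2,p_4\}$\\
$v_0$ & $b$ & $p_5=(b;\{p_1\},\{p_2\})$ & $\{p_3,p_5\}$\\
$v_1$ & $b$ & $p_5$ again & $\{p_4,p_5\}$\\
$w_0$ & $a$ & $p_6=(a;\{p_3\},\{p_4\})$ & $\{p_5,p_6\}$\\
\bottomrule
\end{tabular}
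\caption{The backward pass for Example~\ref{ex:screen} with evidence $X_4=+$.}
\label{tab:pass}
\end{table}

Adding $X_1=0$ or $X_1=1$ to the evidence gives the root sets
\[
\{p_3,p_5,(a;\emptyset,\bot)\}\quad\text{and}\quad\{p_4,p_5,(a;\bot,\emptyset)\}.
\]
Removing their common node $p_5$ leaves $\An(X_1\mid E)=\{a,s_0,s_1\}$. For $X_2$ the common node is $p_6$, and $\An(X_2\mid E)=\{b,t_0,t_1\}$. The two sets are disjoint. The context $X_4=-$ gives the same sets, and the context $X_4=*$ gives $\{a,s_0,s_1\}$ and $\{b\}$. So the CEG implies $X_1\indep X_2\mid X_4$, although no position other than the root lies on every route.

The conclusion changes if we record only whether the patient passed the fitness test. Given $X_4\in\{-,*\}$, the positions $v_0$ and $v_1$ produce different nodes of colour $b$. The stage $b$ is then ancestral to both $X_1$ and $X_2$, and the two variables are dependent for almost every $\theta$.

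\section{Discussion}\label{sec:discussion}

We have shown that conditional independence, model inclusion and statistical equivalence can be decided on a standard CEG without returning to its staged tree. Structural zeros and missing values cause no difficulty. For conditional independence, the difficulties come from variables that change order and from stages that recur.

We have not obtained a deterministic polynomial-time algorithm for a single context in an arbitrary square-free CEG, or for conditional independence in an ordered CEG with recurring stages. Theorem~\ref{thm:lim} gives randomised polynomial-time algorithms for both, and shows that removing the randomness amounts to solving a classical derandomisation problem. All our results concern finite routes. Statements about the entire infinite future of a dynamic CEG are not covered.

\appendix
\section{Proofs}\label{sec:proofs}

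\subsection{Proof for Theorem~\ref{thm:sep}}\label{pf:1}

For $H\subseteq\Omega$, regard $\pi_H=\sum_{\omega\in H}\prod_u\theta_{u,\omega_u}$ as a real polynomial in the free parameters. These range over a non-empty open set, so an identity between such polynomials that holds for every $\theta$ holds formally.

\begin{lemma}\label{lem:factor}
Every non-empty $H\subseteq\Omega$ is the intersection of a unique set $\calF(H)$ of primes with pairwise disjoint supports. For non-empty $H_1,\dots,H_4$, we have $\pi_{H_1}\pi_{H_2}=\pi_{H_3}\pi_{H_4}$ if and only if $\calF(H_1)+\calF(H_2)=\calF(H_3)+\calF(H_4)$ as multisets.
\end{lemma}

\begin{proof}
If $G,G'$ are non-empty and have disjoint supports, then $\supp(G\cap G')=\supp G\cup\supp G'$ and $\pi_{G\cap G'}=\pi_G\pi_{G'}$. Existence follows by induction on the size of the support.

The polynomial $\pi_H$ has degree at most one in the parameters of each stage. At the degenerate parameter $\theta^\omega$, which puts all its mass on $\omega$, it takes the value $1_H(\omega)$. Any polynomial with these degree bounds is determined by its values at the points $\theta^\omega$. In particular, distinct primes have non-constant and non-proportional polynomials.

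Let $H$ be prime and suppose that $\pi_H=gg'$ with $g,g'$ non-constant. Degrees in each stage add, so $g$ and $g'$ involve disjoint sets of stages. Let $J$ be the set of stages involved in $g$. Fix $\omega^*\in H$ and scale the factors so that $g(\theta^{\omega^*})=g'(\theta^{\omega^*})=1$. Then
\[
g(\theta^\omega)=1_H(\omega_J,\omega^*_{\mathbb{U}\setminus J})\in\{0,1\}
\]
for every $\omega$. So $g=\pi_G$ for a proper subset $G$ with support in $J$. Likewise $g'=\pi_{G'}$ for a proper subset $G'$ with support outside $J$. Then $H=G\cap G'$, a contradiction. Hence the polynomials of primes are irreducible. Both remaining claims follow from unique factorisation of polynomials.
\end{proof}

We shall often use one consequence: if $G,G'$ are non-empty with disjoint supports, then $\calF(G\cap G')=\calF(G)\cup\calF(G')$.

Say that $J\subseteq\mathbb{U}$ \emph{generates} $X$ if $X$ is a function of $\omega_J$ on $E$, and $E=E'\cap E''$ with $\supp E'\subseteq J$ and $J\cap\supp E''=\emptyset$. We claim that $\An(X\mid E)$ is the least set that generates $X$.

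Let $E''$ be the intersection of the primes common to all the $\calF(E_x)$, and let $E'_x$ be the intersection of the other primes of $\calF(E_x)$. The supports of the sets $E'_x$ have union $\An(X\mid E)$ and avoid $\supp E''$. We have $E=(\bigcup_x E'_x)\cap E''$, and for $\omega\in E$ we have $X(\omega)=x$ exactly when $\omega\in E'_x$. So $\An(X\mid E)$ generates $X$. Conversely, suppose that $J$ generates $X$, with $E=E'\cap E''$ and $X=g(\omega_J)$ on $E$. Then $\calF(E_x)=\calF(E'\cap\{g=x\})\cup\calF(E'')$. So every prime that varies with $X$ has its support in $J$. This proves the claim.

\medskip
\noindent\textbf{Union.} Let $J$ generate $X$ and let $J'$ generate $Y$. The support of each prime of $\calF(E)$ is contained in $J$ or disjoint from it, and likewise for $J'$. The same therefore holds for $J\cup J'$, so this set generates $(X,Y)$. Any set generating $(X,Y)$ generates both $X$ and $Y$. The formula for $\An((X,Y)\mid E)$ follows.

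\medskip
\noindent\textbf{Soundness.} Let $J=\An(X\mid E)$. As $J$ generates $X$, the vectors $\omega_J$ and $\omega_{\mathbb{U}\setminus J}$ are independent given $E$, and on $E$ the variable $X$ is a function of the first. If $\An(Y\mid E)$ avoids $J$, then on $E$ the variable $Y$ is a function of the second.

\medskip
\noindent\textbf{Completeness.} Suppose that $\calC$ implies $X\indep Y\mid E$. Write $E^y=E\cap\{Y=y\}$ and $E_x^y=E_x\cap E^y$. For all values $x$ and $y$ attained on $E$,
\begin{equation}\label{eq:ind}
\pi_{E_x^y}\,\pi_E=\pi_{E_x}\,\pi_{E^y}.
\end{equation}
So $E_x^y$ is non-empty, and by Lemma~\ref{lem:factor} every prime $Q$ satisfies
\begin{equation}\label{eq:mult}
1[Q\in\calF(E_x^y)]+1[Q\in\calF(E)]=1[Q\in\calF(E_x)]+1[Q\in\calF(E^y)].
\end{equation}
Let $Q$ vary with $X$, say $Q\in\calF(E_{x_1})\setminus\calF(E_{x_2})$. Subtracting \eqref{eq:mult} at $x_2$ from \eqref{eq:mult} at $x_1$ shows that $Q\in\calF(E_{x_1}^y)$ for every $y$. Equation \eqref{eq:mult} at $x_1$ then shows that $1[Q\in\calF(E^y)]$ does not depend on $y$. So $Q$ does not vary with $Y$.

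By symmetry, if $Q'$ varies with $Y$, there is a value $y_1$ such that $Q'\in\calF(E_x^{y_1})$ for every $x$. Thus $Q$ and $Q'$ are distinct members of $\calF(E_{x_1}^{y_1})$, and their supports are disjoint. This proves that the two ancestral sets are disjoint.

Finally, if the independence is not implied, some instance of \eqref{eq:ind} is not a polynomial identity. That instance holds only on a set of measure zero. \qed

\subsection{Proof for Theorem~\ref{thm:one}}\label{pf:2}

After the first deletions in Step 1, a surviving route meets at most $|I|$ of the sets $W_i$ with $i\in I$. It lies in $E$ exactly when it meets all of them. The number that it meets is $d(w_0)$ minus the sum, over its edges, of the non-negative quantities $d(w)-\delta(w)-d(w')$. So $E$ is empty if $d(w_0)<|I|$, and otherwise $E$ is the set of routes that survive all of Step 1.

Let $H(w)$ be the set of $\omega$ whose path from $w$ to the sink uses no deleted edge. Then $H(w_0)=E$ and $H(w_\infty)=\Omega$. We prove by induction that $\Phi(w)$ represents $\calF(H(w))$, with $\Phi(w)=\bot$ when $H(w)$ is empty. Item 4 ensures throughout that distinct nodes represent distinct sets.

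Let $w$ have stage $u$. Put $H_l=H(w_l)$ if the edge labelled $l$ survives, and $H_l=\emptyset$ otherwise. Then
\[
H(w)=\bigcup_l\bigl(\{\omega_u=l\}\cap H_l\bigr),
\]
and no $H_l$ depends on $\omega_u$, because $\calC$ is square-free. If the $H_l$ are all equal, $H(w)$ is their common value, as in item 2.

Otherwise let $G_l=\bigcap_{q\in\Phi_l\setminus K}[q]$, with $G_l=\emptyset$ when $\Phi_l=\bot$. These are the sections of $[p]$ at $\omega_u=l$, and they are not all equal. Therefore
\[
\supp[p]=\{u\}\cup\bigcup_l\supp G_l .
\]
By induction this proves the assertion about descendants. It also shows that $\supp[p]$ avoids the supports of the nodes in $K$. Since $H(w)=[p]\cap\bigcap_{q\in K}[q]$, it remains to show that $[p]$ is prime. Suppose that $[p]=G\cap G'$ with disjoint supports and $u\notin\supp G'$. Taking sections gives $\calF(G')\subseteq\calF(G_l)$ for every non-empty $G_l$. By the choice of $K$, no prime lies in all these sets. Hence $G'=\Omega$, as required.

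Now let $\calC$ be aligned. A node formed at $w$ has support consisting of its own colour and of stages met after $w$. So its colour is the least stage in its support. Two tuples that represent the same prime therefore have the same colour and the same sections. Each tuple lists the prime factors of these sections, so the tuples are identical.

For the running time, suppose that $H(w)$ is non-empty and fix a surviving path from $w$ to the sink. Every $\omega$ that follows this path lies in every prime of $\calF(H(w))$. As a prime is not all of $\Omega$, its support must contain a stage on the path. The supports are disjoint, so $|\Phi(w)|\le m$. The tuples formed in one pass thus have total length $O(m|\calC|)$, and the stated bound follows by keeping sets sorted and tuples in a dictionary. By Theorem~\ref{thm:sep}, a query requires only $\An(X_i\mid E)$ for each $i\in A\cup B$. This takes at most $|\calC|+n$ passes and one search of $\calG$ for each $i$. \qed

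\subsection{Proof for Theorem~\ref{thm:all}}\label{pf:3}

An ordered CEG reads a vector $x$ from left to right. At step $i$ it follows the edge labelled $x_i$ if the current vertex lies in $W_i$. Otherwise it requires $x_i=*$ and stays where it is. Hence
\[
e_0^{\top}M_1(x_1)\cdots M_n(x_n)\,e_\infty=P_\theta(X_1=x_1,\dots,X_n=x_n).
\]
For $x\in\prod_iD_i$, write $P^R(x)=P_\theta(\{X_R=x_R\}\cap E)$. Summing over the coordinates outside $R$ gives $P^R(x)=e_0^{\top}M_1^R(x_1)\cdots M_n^R(x_n)\,e_\infty$. By the product rule for Kronecker products,
\begin{equation}\label{eq:defect}
\Delta(x):=P^{A\cup B\cup S}(x)P^{S}(x)-P^{A\cup S}(x)P^{B\cup S}(x)
=z_0^{\top}T_1(x_1)\cdots T_n(x_n)\,z_\infty .
\end{equation}
The independence is implied exactly when $\Delta(x)$ is the zero polynomial for every $x\in\prod_iD_i$.

Because $\calC$ is standard, different factors in \eqref{eq:defect} involve disjoint sets of free parameters. A monomial can therefore be written as $\mu_1\cdots\mu_n$ in at most one way, and its coefficient in $\Delta(x)$ is
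\[
z_0^{\top}T_{1,x_1,\mu_1}\cdots T_{n,x_n,\mu_n}\,z_\infty .
\]
By backward induction, $\calZ_i$ consists of vectors of the form $T_{i,x_i,\mu_i}\cdots T_{n,x_n,\mu_n}z_\infty$ and spans all such vectors. So all coefficients of all the $\Delta(x)$ vanish exactly when the algorithm accepts.

Record with each retained vector the values that produced it. A vector of $\calZ_1$ that is not orthogonal to $z_0$ then gives an $x$ with $\Delta(x)\ne0$. The event $\{X_S=x_S\}\cap E$ must be non-empty, and given this event the independence fails outside the zero set of $\Delta(x)$.

The vectors have dimension $2|V|^2$, so $|\calZ_i|\le2|V|^2$. For each $i$ there are $O(|\calC|^3)$ pairs $(x,\mu)$. Every entry of $M_i^R(x)$ is an affine form with coefficients in $\{0,\pm1\}$, so the entries of $T_{i,x,\mu}$ have absolute value at most $2$. All vectors considered therefore have integer entries of absolute value at most $(4|V|^2)^n$. Gaussian elimination finds each $\calZ_i$ in polynomial time. \qed

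\subsection{Proof for Theorem~\ref{thm:inc}}\label{pf:4}

For non-empty evidence $E$, define the \emph{signature} $\sigma(E,j,x)$ to be the signed multiset
\[
\calF(E\cap\{X_j=x\})-\calF(E),
\]
or $\bot$ if $E\cap\{X_j=x\}$ is empty. By Theorem~\ref{thm:one}, signatures can be computed and compared in polynomial time. By Lemma~\ref{lem:factor}, two signatures are equal exactly when the corresponding conditional probabilities are equal for every $\theta$. The next lemma reduces the comparison of joint distributions to this case.

\begin{lemma}\label{lem:marg}
Let $E,E'$ be disjoint non-empty pieces of evidence. Then $X_R$ has the same law given $E$ as given $E'$, for every $\theta$, if and only if $\sigma(E,j,x)=\sigma(E',j,x)$ for all $j\in R$ and all $x$.
\end{lemma}

\begin{proof}
A variable $X$ has the same law given $E$ as given $E'$ exactly when $X\indep 1_E\mid E\cup E'$. By Theorem~\ref{thm:sep} and its union formula, this statement is implied for $X=X_R$ if and only if it is implied for each $X_j$ with $j\in R$.
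\end{proof}

For each vertex $w$ of $\calC'$, fix a path $\alpha_w$ from the root to $w$. Let $R(w)$ be the set of indices of the variables that are met on some path from $w$ to the sink. None of these variables is met on a path from the root before it reaches $w$. For a path $\gamma$ from the root, let $E_\gamma$ be the evidence that prescribes the labels along $\gamma$. It consists of the atoms whose route in $\calC'$ begins with $\gamma$. Different paths to the same vertex give disjoint events.

\medskip
\noindent\textbf{Part (a).} We claim that a positive distribution $P$ on the atoms lies in $\calM(\calC')$ if and only if the following hold.
\begin{enumerate}\itemsep0em
\item[(i)] For each edge $e$ of $\calC'$, from $w$ to $w'$, the law of $X_{R(w')}$ given $E_{\alpha_we}$ equals its law given $E_{\alpha_{w'}}$.
\item[(ii)] If positions $w,w'$ of $\calC'$ share a stage and belong to the variables $X_i,X_j$, then
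$P(X_i=l\mid E_{\alpha_w})=P(X_j=l\mid E_{\alpha_{w'}})$ for each label $l$ of the stage.
\end{enumerate}
Both conditions are clearly necessary. Assume (i). We show by induction on length that the rest of the route has the same law after any path $\gamma$ to $w$ as after $\alpha_w$. If this holds for $\gamma$, then conditioning on the next edge $e$ shows that the laws after $\gamma e$ and after $\alpha_we$ agree. By (i), the latter is the law after $\alpha_{w'}$. So transition probabilities depend only on the position. By (ii) they depend only on the stage, which proves the claim.

Inclusion therefore holds exactly when $\calC$ implies (i) and (ii). Condition (i) is trivial when $\alpha_we=\alpha_{w'}$, and is otherwise decided by Lemma~\ref{lem:marg}. Condition (ii) is a direct comparison of signatures. The assertion about atoms is Lemma~\ref{lem:weights} below, with all weights zero.

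\medskip
\noindent\textbf{Part (b).} Consider two vertices at the same depth of the new staged tree. Their subtrees agree in labels and colours exactly when the remaining variables of the list have the same conditional law at both, for every $\theta$. Indeed, a joint law and its transition probabilities determine one another. The two histories are disjoint pieces of evidence, so Lemma~\ref{lem:marg} decides this.

Build the graph one depth at a time, keeping one history for each position. Extend each kept history by each attainable value of the next variable, and group the extensions into positions by the test above. Colour the positions by the signatures of their next variable. The number of tests is polynomial in the size of the output. \qed

\subsection{Proof for Theorem~\ref{thm:eq}}\label{pf:5}

\begin{lemma}\label{lem:weights}
Let $\calC$ be ordered and let $\calC'$ be any CEG on the same variables. Give integer weights to the edges of both. It can be decided in deterministic polynomial time whether the two graphs have the same atoms and give each atom the same total weight.
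\end{lemma}

\begin{proof}
For a vector $x$, let $\varphi(x)$ be the weight of its route in $\calC$, with $\varphi(x)=\infty$ if $x$ is not an atom of $\calC$. For a path $\gamma$ in $\calC'$, let $\psi(\gamma)$ be its weight. Define $\alpha_w$ and $R(w)$ as in Appendix~\ref{pf:4}. If $\gamma$ leads from the root to $w$ and $y$ assigns values to the indices in $R(w)$, let $(\gamma,y)$ be the vector with the labels of $\gamma$, the values $y$, and $*$ in all other places. It is an atom of $\calC'$ exactly when $y$ is the vector of a path from $w$ to the sink. Consider three conditions.
\begin{enumerate}\itemsep0em
\item[(i)] The graphs have the same number of routes.
\item[(ii)] $\varphi(\alpha_{w_\infty})=\psi(\alpha_{w_\infty})$, where a route is identified with its atom.
\item[(iii)] For each edge $e$ of $\calC'$, from $w$ to $w'$, and each $y$,
\[
\varphi(\alpha_we,y)-\psi(\alpha_we)=\varphi(\alpha_{w'},y)-\psi(\alpha_{w'}).
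\]
\end{enumerate}
They are necessary. In particular, both sides of (iii) must equal the weight of the path from $w'$ described by $y$, or $\infty$ if there is no such path.

Conversely, assume all three and take a route of $\calC'$ with vertices $v_0,\dots,v_k$. Let $\lambda_j$ be the route that follows $\alpha_{v_j}$ and then continues along the given route. By (iii), $\varphi(\lambda_j)-\psi(\lambda_j)$ does not depend on $j$. By (ii) it is zero for $j=k$. So the given route $\lambda_0$ is an atom of $\calC$ with the same weight. By (i), $\calC$ has no other atoms.

Conditions (i) and (ii) are easily checked. For (iii), let $\calC$ read vectors from left to right as in Appendix~\ref{pf:3}, moving to a rejecting state on an impossible value. Run two copies together. At indices outside $R(w')$, feed them the values prescribed by $\alpha_we$ and by $\alpha_{w'}$ respectively. At indices in $R(w')$, feed both the same arbitrary value. This gives a layered graph with at most $(|V|+1)^2$ vertices per layer, whose complete paths correspond to the vectors $y$. Weight each of its edges by the difference of the weights used in the two copies. Condition (iii) says that no complete path ends with exactly one copy rejecting, and that every complete path on which neither rejects has weight $\psi(\alpha_we)-\psi(\alpha_{w'})$. This is checked by computing reachability, shortest paths and longest paths in an acyclic graph.
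\end{proof}

If the sets of atoms differ, so do the models. Suppose that both graphs have the set of atoms $\Lambda$. For a stage $u$ of $\calC$, let $c_{u,l}(\lambda)$ count the edges of $\lambda$ that leave a position of stage $u$ by the label $l$, and put $c_u=\sum_lc_{u,l}$. These are non-zero, non-negative vectors indexed by $\Lambda$. Put $\eta(t)=t\log t$. For $N\in(0,\infty)^\Lambda$,
\[
\ell_\calC(N):=\max_\theta\sum_\lambda N_\lambda\log P_\theta(\lambda)
=\sum_{u,l}\eta(\langle c_{u,l},N\rangle)-\sum_u\eta(\langle c_u,N\rangle).
\]
The maximum is attained at the positive parameter $\theta_{u,l}=\langle c_{u,l},N\rangle/\langle c_u,N\rangle$. By Gibbs' inequality, a positive distribution $P$ belongs to $\calM(\calC)$ exactly when $\ell_\calC(P)=\sum_\lambda\eta(P(\lambda))$. So $\ell_\calC$ and $\calM(\calC)$ determine each other, and we must decide whether $\ell_\calC=\ell_{\calC'}$.

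List the count vectors of both graphs as $c_1,\dots,c_r$, with signs $\varepsilon_j=\pm1$ such that
\[
\ell_\calC(N)-\ell_{\calC'}(N)=\sum_j\varepsilon_j\,\eta(\langle c_j,N\rangle).
\]
Let $\kappa_j=\max_\lambda c_j(\lambda)$, an integer between $1$ and $n$ which is found by a longest-path computation. Put $\hat c_j=c_j/\kappa_j$. Since $\eta(\kappa t)=\kappa\eta(t)+t\kappa\log\kappa$, the difference equals
\begin{equation}\label{eq:horn}
\sum_{\hat c}a_{\hat c}\,\eta(\langle\hat c,N\rangle)+\langle b,N\rangle,
\qquad
a_{\hat c}=\sum_{j:\,\hat c_j=\hat c}\varepsilon_j\kappa_j,
\qquad
b=\sum_j\varepsilon_j(\log\kappa_j)\,c_j,
\end{equation}
where $\hat c$ runs over the distinct vectors among the $\hat c_j$.

Suppose that this function vanishes identically. Differentiating twice in the direction of the all-ones vector $\mathbf 1$ gives
\[
\sum_{\hat c}a_{\hat c}\,\frac{\langle\hat c,\mathbf 1\rangle^2}{\langle\hat c,N\rangle}=0 .
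\]
The denominators are pairwise non-proportional linear forms, because each $\hat c$ is non-negative with maximum entry $1$. Their reciprocals have different poles and so are linearly independent. As $\langle\hat c,\mathbf 1\rangle>0$, every $a_{\hat c}$ is zero, and then $b=0$. The converse is immediate from \eqref{eq:horn}.

Let $\nu_\rho(\kappa)$ be the exponent of the prime number $\rho$ in $\kappa$. The logarithms of the prime numbers are linearly independent over $\mathbb{Q}$. Hence the models are equal if and only if
\[
a_{\hat c}=0\ \text{ for every }\hat c,
\qquad\text{and}\qquad
\sum_j\varepsilon_j\,\nu_\rho(\kappa_j)\,c_j=0\ \text{ for every prime number }\rho\le n .
\]
To compute the $a_{\hat c}$ we test the identities $\kappa_kc_j=\kappa_jc_k$ for all pairs $j,k$. Each of these identities, and each identity for a prime number $\rho$, says that a total edge weight in $\calC$ equals a total edge weight in $\calC'$ on every atom. The weights are integers of polynomial size, and those on one side may all be zero. So polynomially many applications of Lemma~\ref{lem:weights} complete the test. \qed

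\subsection{Proof for Theorem~\ref{thm:lim}}\label{pf:6}

In the constructions below, the name of a binary stage also denotes its probability of the label $1$. Positions that cannot be reached from the root are omitted.

\medskip
\noindent\textbf{Part (a).} In any CEG, the difference of products $\Delta(x)$ in \eqref{eq:defect} is a polynomial of degree at most $2n$. If it is non-zero, it is non-zero at some point of any grid with $2n+1$ values in each free coordinate. Such a grid can be placed inside the parameter space using rationals of polynomial length. The probability of any evidence at a given parameter is computed by making the deletions of Step 1 of the first recursion and summing backwards over the surviving edges. So $x$ and a grid point certify failure, and the problem is in coNP.

For hardness, take a 3-CNF formula. For each occurrence of a propositional variable, introduce a binary variable to act as a private copy, and let $Z$ be the vector of all copies. Put $f(z)=1$ if every clause is satisfied by its own copies, and $g(z)=1$ if all copies of each propositional variable agree. Both functions are $0$ otherwise. The formula is satisfiable exactly when $f(z)g(z)=1$ for some $z$.

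The CEG begins with a binary variable $H$ of stage $h$. If $H=0$, it reads $Z$ clause by clause and computes $f$. If $H=1$, it reads $Z$ one propositional variable at a time and computes $g$. Each computation needs a bounded number of positions per step. Each coordinate of $Z$ has a single stage, shared by both branches. Next comes $X$, with stage $a$ if $H=0$ and $f=1$, and stage $a'$ otherwise. Last comes $Y$, with stage $b$ if $H=1$ and $g=1$, and stage $b'$ otherwise. Then $H\indep Z$ and $X\indep Y\mid H,Z$, so
\[
\operatorname{Cov}(X,Y\mid Z=z)=h(1-h)(a-a')(b'-b)\,f(z)g(z).
\]
Thus $X\indep Y\mid Z$ is implied exactly when the formula is unsatisfiable.

\medskip
\noindent\textbf{Part (b).} By Theorems~\ref{thm:sep} and~\ref{thm:one}, we need the oracle only for the test in item 4 of the first recursion. A tuple $p$ formed at $w$ represents a prime factor of $H(w)$, and its support $J$ is known from the nodes it lists. Choose $\omega^*\in H(w)$ by following a surviving path. Then
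\[
[p]=\{\omega:(\omega_J,\omega^*_{\mathbb{U}\setminus J})\in H(w)\}.
\]
So $[p]$ is recognised by the part of $\calC$ from $w$ onwards, with deleted edges sent to a rejecting vertex and with positions of stages outside $J$ bypassed according to $\omega^*$. For each stage $u$, fix a surjection onto $L_u$ from the values of $\lceil\log_2|L_u|\rceil$ Boolean variables private to $u$. Replace each position by the corresponding binary decision tree. This gives a free binary decision diagram of polynomial size, and two primes are equal exactly when their diagrams compute the same function.

Conversely, take free diagrams for $f_0$ and $f_1$. Add a root variable $X$ whose label $i$ leads to the diagram for $f_i$. Let each Boolean variable be a variable of the CEG with a single stage. Replace the output $j$ of either diagram by a position of a final variable $Y$, with stage $b_j$. The CEG is square-free, and
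\[
P_\theta(Y=1\mid X=1)-P_\theta(Y=1\mid X=0)=(b_1-b_0)\bigl(\pi_{\{f_1=1\}}-\pi_{\{f_0=1\}}\bigr).
\]
Since $\pi_G$ determines $G$, the CEG implies $X\indep Y$ exactly when $f_0=f_1$.

\medskip
\noindent\textbf{Part (c).} Formula \eqref{eq:defect} holds for every ordered CEG. With new indeterminates $\xi_{i,x}$, all the $\Delta(x)$ vanish if and only if
\[
z_0^{\top}\Bigl(\sum_x\xi_{1,x}T_1(x)\Bigr)\cdots\Bigl(\sum_x\xi_{n,x}T_n(x)\Bigr)z_\infty=0 .
\]
Each matrix entry is a sum of polynomially many signed monomials of degree at most three. The left side therefore has an algebraic branching program of polynomial size.

Conversely, take an algebraic branching program in $t_1,\dots,t_k$. By inserting edges labelled $1$, arrange that all out-degrees are at most two and that all source-to-sink paths have the same length $r$. Write its polynomial as $Q_+-Q_-$, where $Q_\pm$ is the sum of the monomials of the paths with sign $\pm$.

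The CEG begins with a variable $X\in\{+,-\}$, followed by $r$ slices. Each slice consists of two binary variables of stage $\tau$, and then one binary variable of each of the stages $t_1,\dots,t_k$. The positions keep track of $X$ and of the current vertex and sign of a walk from the source. In each slice, the outcomes $01$ and $10$ of the first two variables select the first and the second outgoing edge. The walk fails if these two variables agree, or if the selected edge does not exist. It also fails if the selected edge is labelled $t_j$ and the variable of stage $t_j$ in this slice is $0$. After a failure the remaining variables are still read. Call a route successful if its walk reaches the sink of the program with sign $X$. Then
\[
P_\theta(\text{success}\mid X=\pm)=\bigl(\tau(1-\tau)\bigr)^rQ_\pm(t_1,\dots,t_k).
\]
A final variable $Y$ has stage $b_1$ on success and $b_0$ otherwise. This CEG is ordered and has polynomial size. It implies $X\indep Y$ exactly when $Q_+=Q_-$.

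\medskip
\noindent\textbf{Part (d).} Membership in NP follows from Theorem~\ref{thm:one}. For hardness, take a CNF formula in $Z_1,\dots,Z_k$. The CEG begins with a variable $H$ that has one label for each clause. It then reads $Z_1,\dots,Z_k$ and a binary variable $X$, each with a single stage, while keeping track of $H$ and of whether the clause $H$ is satisfied. A final variable $Y$ has stage $b$ if this clause is violated and $X=1$, and stage $b'$ otherwise. The CEG is standard, and
\[
P_\theta(Y=1\mid X=1,Z=z)-P_\theta(Y=1\mid X=0,Z=z)=(b-b')\,P_\theta(z\text{ violates the clause }H).
\]
So $X\indep Y\mid Z=z$ is implied exactly when $z$ satisfies the formula. \qed

\begin{thebibliography}{99}

\bibitem[Berkholz et~al.(2026)]{berkholz2026}
C.~Berkholz, M.~Micun, and I.~Razgon.
Restructuring tree decision diagrams.
\emph{arXiv preprint arXiv:2609.21842}, 2026.

\bibitem[Blum et~al.(1980)]{blum1980}
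M.~Blum, A.~K. Chandra, and M.~N. Wegman.
Equivalence of free Boolean graphs can be decided probabilistically in polynomial time.
\emph{Information Processing Letters}, 10(2):80--82, 1980.

\bibitem[Corander et~al.(2019)]{corander2019}
J.~Corander, A.~Hyttinen, J.~Kontinen, J.~Pensar, and J.~V\"a\"an\"anen.
A logical approach to context-specific independence.
\emph{Annals of Pure and Applied Logic}, 170(9):975--992, 2019.

\bibitem[Duarte et~al.(2021)]{duartems2021}
E.~Duarte, O.~Marigliano, and B.~Sturmfels.
Discrete statistical models with rational maximum likelihood estimator.
\emph{Bernoulli}, 27(1):135--154, 2021.

\bibitem[Duarte and Solus(2021)]{duarte2021}
E.~Duarte and L.~Solus.
Representation of context-specific causal models with observational and interventional data.
\emph{arXiv preprint arXiv:2101.09271}, 2021.

\bibitem[Fortune et~al.(1978)]{fortune1978}
S.~Fortune, J.~Hopcroft, and E.~M. Schmidt.
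The complexity of equivalence and containment for free single variable program schemes.
In \emph{Automata, Languages and Programming}, pages 227--240, 1978.

\bibitem[Garrabrant(2021)]{garrabrant2021}
S.~Garrabrant.
Temporal inference with finite factored sets.
\emph{arXiv preprint arXiv:2109.11513}, 2021.

\bibitem[Garrabrant et~al.(2024)]{garrabrant2024}
S.~Garrabrant, M.~G. Mayer, M.~Wache, L.~Lang, S.~Eisenstat, and H.~Dell.
Factored space models: Towards causality between levels of abstraction.
\emph{arXiv preprint arXiv:2412.02579}, 2024.

\bibitem[Geiger et~al.(1990)]{geiger1990}
D.~Geiger, T.~Verma, and J.~Pearl.
Identifying independence in Bayesian networks.
\emph{Networks}, 20(5):507--534, 1990.

\bibitem[G\"orgen et~al.(2018)]{gorgenetal2018}
C.~G\"orgen, A.~Bigatti, E.~Riccomagno, and J.~Q. Smith.
Discovery of statistical equivalence classes using computer algebra.
\emph{International Journal of Approximate Reasoning}, 95:167--184, 2018.

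\bibitem[G\"orgen and Smith(2018)]{gorgen2018}
C.~G\"orgen and J.~Q. Smith.
Equivalence classes of staged trees.
\emph{Bernoulli}, 24(4A):2676--2692, 2018.

\bibitem[Huh(2014)]{huh2014}
J.~Huh.
Varieties with maximum likelihood degree one.
\emph{Journal of Algebraic Statistics}, 5(1):1--17, 2014.

\bibitem[Lai et~al.(2014)]{lai2014}
Y.~Lai, D.~Liu, and M.~Yin.
Augmenting ordered binary decision diagrams with conjunctive decomposition.
\emph{arXiv preprint arXiv:1410.6671}, 2014.

\bibitem[Pearl(1988)]{pearl1988}
J.~Pearl.
\emph{Probabilistic Reasoning in Intelligent Systems}.
Morgan Kaufmann, 1988.

\bibitem[Raz and Shpilka(2005)]{raz2005}
R.~Raz and A.~Shpilka.
Deterministic polynomial identity testing in non-commutative models.
\emph{Computational Complexity}, 14(1):1--19, 2005.

\bibitem[Shenvi and Smith(2020)]{shenvi2020}
A.~Shenvi and J.~Q. Smith.
Constructing a chain event graph from a staged tree.
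In \emph{Proceedings of the 10th International Conference on Probabilistic Graphical Models}, 2020. arXiv:2006.15857.

\bibitem[Silander and Leong(2013)]{silander2013}
T.~Silander and T.-Y. Leong.
A dynamic programming algorithm for learning chain event graphs.
In \emph{International Conference on Discovery Science}, pages 201--216, 2013.

\bibitem[Smith and Anderson(2008)]{smith2008}
J.~Q. Smith and P.~E. Anderson.
Conditional independence and chain event graphs.
\emph{Artificial Intelligence}, 172(1):42--68, 2008.

\bibitem[Thwaites and Smith(2015)]{thwaites2015}
P.~Thwaites and J.~Q. Smith.
A separation theorem for chain event graphs.
\emph{arXiv preprint arXiv:1501.05215}, 2015.

\bibitem[Tzeng(1992)]{tzeng1992}
W.-G. Tzeng.
A polynomial-time algorithm for the equivalence of probabilistic automata.
\emph{SIAM Journal on Computing}, 21(2):216--227, 1992.

\bibitem[Varando et~al.(2021)]{varando2021}
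G.~Varando, F.~Carli, and M.~Leonelli.
Staged trees and asymmetry-labeled DAGs.
\emph{arXiv preprint arXiv:2108.01994}, 2021.

\bibitem[Verma and Pearl(1990)]{verma1990}
T.~Verma and J.~Pearl.
Equivalence and synthesis of causal models.
In \emph{Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence}, 1990.

\bibitem[Wilkerson(2020)]{wilkerson2020}
R.~L. Wilkerson.
\emph{Customising Structure of Graphical Models}.
PhD thesis, University of Warwick, 2020.

\end{thebibliography}
\end{document}
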